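\documentclass[12pt,oneside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\proofof}[1]{\medskip\noindent{\em\underline{Proof of #1}:}}

\begin{document}
\title{Locating changes in the fluctuations of a Gaussian process:
a short proof and a corrected rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bardet and Kammoun estimate the instants at which the scaling exponent of a
Gaussian process changes by minimizing the residuals of wavelet log-log
regressions. We show that their main theorem is false as stated. Under the
same hypotheses we give a short proof, based on H\"older's inequality at
three scales, that their estimator converges at the square root of the
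announced rate. A lower bound for one change shows that this result cannot
be improved. We also prove that the announced conclusion holds, over its
whole range of rates, once a cumulative sum step is added to the estimator.
\end{abstract}
{\em Keywords:} Change-point estimation; Gaussian processes; Wavelet
variance; Scaling exponent; H\"older's inequality; Rate of convergence.

\section{Introduction}
In their study of the heart rate of marathon runners, Bardet and Kammoun
\cite{BK} considered a Gaussian signal whose wavelet variance is a power of
the scale, with an exponent that jumps at $m$ unknown instants. They cut the
observation interval into $m+1$ zones, fit a line to the log-variances in
each zone, and retain the cut with the smallest sum of squared residuals.

Let $n$ be the duration of the observation, $a_N$ the base scale and
$\Delta$ the difference between the largest and the smallest exponent. Put
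\[
\rho_N:=\big(a_N^{1+2\Delta}/n\big)^{1/2}.
\]
The main theorem of \cite{BK}, Theorem 2.1, asserts that when $\rho_N\to0$
the rescaled instants are estimated with an error $O_P(\rho_N^2)$. Our
purpose was to find a simpler proof of it. {\em We do not prove it as
printed, because it is false} (Corollary \ref{false}). We prove the
following instead.
\begin{enumerate}
\item Under the hypotheses of \cite{BK}, for any $m$, the error is
$O_P(\rho_N)$. In particular the estimator is consistent under exactly the
condition given there (Theorem \ref{upper}).
\item For one change between independent zones, the error is not
$o_P(\rho_N)$ (Theorem \ref{lower}).
\item Under the hypotheses of \cite{BK}, for any $m$, a second step reduces
the error to $O_P(a_N/n)$, hence to $O_P(\rho_N^2)$ (Theorem \ref{refined}).
\end{enumerate}

The proof of the first result uses the function
$\Phi(x)=x_1^\theta x_3^{1-\theta}-x_2$ of the wavelet energies at three
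scales. For a suitable $\theta$ it vanishes on every power law, and it is
superadditive. Since energies add up along the time axis, $\Phi$ is at least
proportional to $d$, up to noise, on any zone that extends a distance $d$ on
both sides of a change. On the other hand, $\Phi$ is small when the
regression fits well. This comparison gives consistency and the rate at
once. It requires no expansion of a mixture of power laws and no discussion
of how many changes a zone contains. The noise is handled by one maximal
inequality, which we prove.

The closest earlier work is \cite{BK}. We take from it the estimator, the
comparison with the true partition, and the observation that a mixture of
different power laws is strictly convex in log-log coordinates. The theorem
is restated in the note \cite{BKnote}, whose arXiv version refers to
\cite{BK} for the proof. We know of no other proof and of no earlier
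correction. Changes in the spectrum or in the memory parameter have been
treated with other contrasts by Lavielle and Lude\~na \cite{LL} (Whittle)
and by Bardet and Guenaizi \cite{BG} (local Whittle).

Our auxiliary tools are classical. Examining a true change that is far from
all the estimated ones is a standard device in least squares segmentation
(Bai and Perron \cite{BP}, Lavielle and Moulines \cite{LM}). The maximal
inequality combines the equivalence of moments of Gaussian polynomials (see
Janson \cite{J}) with Kolmogorov's dyadic chaining. Inequalities of this
kind are in Serfling \cite{S} and M\'oricz {\it et al.} \cite{MSS}, and
Kouamo {\it et al.} \cite{KMR} use fourth moments to prove tightness for
sums of squared wavelet coefficients. Cumulative sums of squares were used
by Incl\'an and Tiao \cite{IT}. Sharpening a preliminary estimator by a
local cumulative sum is also a known idea; see for instance Zhao
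{\it et al.} \cite[Section S.8]{ZJS}.

Section \ref{results} describes the setting and states the three theorems.
Section \ref{applications} contains the counterexample and the rates for two
models of \cite{BK}. The theorems are proved in Section \ref{proofs},
without using any result of \cite{BK}.

\section{Main results}\label{results}
\subsection{Notations and assumptions}
A centered Gaussian process $X$ is observed at times
$0,\delta_N,\ldots,N\delta_N$, and $n:=N\delta_N$. Given a mother wavelet
$\psi$, its coefficient at scale $s$ and shift $b$ is
\[
e_X(s,b):=\frac{\delta_N}{\sqrt s}\sum_{t=1}^N
\psi\Big(\frac{t-b}{s}\Big)X_{t\delta_N}.
\]
Fix $\ell\ge3$ numbers $0<r_1<\cdots<r_\ell$ and a sequence
$a_N\ge a_{min}>0$. The {\em energy} $T(I)\in[0,\infty)^\ell$ of an interval
$I=[k,k']\subset[0,n]$, of length $|I|$, is defined by
\[
T_i(I):=s\sum_{p=[k/s]}^{[k'/s]-1}e_X^2(s,sp),\qquad s=r_ia_N,
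\]
where $[\cdot]$ is the integer part, and $T(\emptyset):=0$. Thus
$T_i(I)/|I|$ is the sample variance $S_k^{k'}(r_ia_N)$ of \cite{BK}. The
energy is additive over adjacent intervals, and so it increases with $I$.

The number $m\ge1$ of changes is known. The unknown parameters are
$0=\tau_0^*<\tau_1^*<\cdots<\tau_{m+1}^*=1$, and $\alpha_j^*\in\Real$ and
$\beta_j^*>0$ for $0\le j\le m$. Put $k_j^*:=[n\tau_j^*]$ for $j\le m$ and
$k_{m+1}^*:=n$. The true zones are $I_j:=[k_j^*,k_{j+1}^*]$. Define
\[
\mu_{j,i}:=\beta_j^*(r_ia_N)^{\alpha_j^*},\qquad
R_i(I):=\frac{T_i(I)}{\mu_{j,i}}-|I|\quad\mbox{for }I\subset I_j,
\]
and write $\mu_j$ and $R(I)$ for the corresponding vectors of $\Real^\ell$.

\medskip\noindent{\bf Assumption C:}
$\alpha_{j-1}^*\ne\alpha_j^*$ for $1\le j\le m$.

\medskip\noindent{\bf Assumption CLT:} For each $j$ there is a positive
definite matrix $\Gamma_j$ such that, for every deterministic sequence of
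intervals $J_N\subset I_j$ with $|J_N|/a_N\to\infty$,
\[
R(J_N)\big/\sqrt{a_N|J_N|}\ \longrightarrow\ \mathcal N(0,\Gamma_j)
\quad\mbox{in distribution}.
\]

This is hypothesis (4)--(5) of \cite{BK}, with the $i$th coordinate divided
by the constant $\beta_j^*r_i^{\alpha_j^*}$. Relation (6) there is its
logarithmic form. In \cite{BK} the convergence is required whenever
$|J_N|\to\infty$, which is stronger in general and equivalent when $a_N$ is
bounded.

Let $\Pi$ be the orthogonal projection of $\Real^\ell$ whose kernel is
spanned by $(1,\ldots,1)$ and $(\log r_1,\ldots,\log r_\ell)$. Logarithms of
vectors are taken coordinatewise, so that
\begin{equation}\label{kill}
\Pi\log(t\mu_j)=0\qquad\mbox{for all }t>0.
\end{equation}
For $0=k_0<k_1<\cdots<k_{m+1}=n$ and $k=(k_1,\ldots,k_m)$, the sum of the
squared residuals of the log-log regressions is
\[
G_N(k):=\sum_{j=0}^m\big\|\Pi\log T([k_j,k_{j+1}])\big\|^2,
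\]
with the value $+\infty$ if some energy vanishes. The estimator $\widehat k$
of \cite{BK} minimizes $G_N$ over a set $K_m(N)$ of candidates, and
$\widehat\tau:=\widehat k/n$. That set is left unspecified in \cite{BK}. As
in the proof given there, we suppose that it contains
$k^*=(k_1^*,\ldots,k_m^*)$. Finally, $\|\cdot\|_m$ is the maximum norm of
$\Real^m$, and
\[
\alpha_-:=\min_j\alpha_j^*,\quad \alpha_+:=\max_j\alpha_j^*,\quad
\Delta:=\alpha_+-\alpha_-,\quad \sigma_N:=\sqrt{a_N/n},\quad
\rho_N=a_N^\Delta\sigma_N.
\]

\subsection{Estimation of the change instants}
Suppose that all the $\alpha_j^*$ lie in $[a,a']$ and that
$a_N^{1+2(a'-a)}/n\to0$. Under the two assumptions above, Theorem 2.1 of
\cite{BK} asserts that
\begin{equation}\label{claim}
\Prob\big(v_N\|\widehat\tau-\tau^*\|_m\ge\eta\big)\longrightarrow0
\qquad\mbox{for all }\eta>0
\end{equation}
whenever $v_Na_N^{1+2(a'-a)}/n\to0$. Since $a_N\ge a_{min}$, the case
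$[a,a']=[\alpha_-,\alpha_+]$ implies all the others. In that case the two
conditions read $\rho_N\to0$ and $v_N\rho_N^2\to0$. The correct statement is
the following.

\begin{theorem}\label{upper}
Suppose that Assumptions C and CLT hold and that $\rho_N\to0$. Then
\[
\|\widehat\tau-\tau^*\|_m=O_P(\rho_N).
\]
In particular, (\ref{claim}) holds whenever
$v_N^2\,a_N^{1+2(a'-a)}/n\to0$.
\end{theorem}

The square on $v_N$ cannot be removed.

\begin{theorem}\label{lower}
In the setting of Theorem \ref{upper}, let $m=1$. Suppose that $T(I_0)$ and
$T(I_1)$ are independent and that, for some $c>0$, the set $K_1(N)$ contains
every integer within distance $cn$ of $k_1^*$. Then
\[
\liminf_{N\to\infty}\Prob\big(|\widehat\tau_1-\tau_1^*|>M\rho_N\big)>0
\qquad\mbox{for all }M>0.
\]
Hence a positive sequence $(v_N)$ satisfies (\ref{claim}) if and only if
$v_N\rho_N\to0$.
\end{theorem}

\noindent{\bf Remark:} The argument of \cite{BK} bounds the distance from a
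mixture of power laws to a line by means of Lemma 4.1 of that paper, and
treats the constant in that lemma as fixed. But the constant depends on the
weights of the mixture. In the application one weight may be of order
$1/v_N$, which costs a factor $v_N^{-2}$ in the squared distance.

\subsection{A second estimator with the announced rate}
Put $\widehat k_0:=0$ and $\widehat k_{m+1}:=n$. For $0\le j\le m$, let
$\widehat J_j$ be the middle third of $[\widehat k_j,\widehat k_{j+1}]$, let
$\widehat c_j$ be its midpoint, and set
$\widehat\mu_j:=T(\widehat J_j)/|\widehat J_j|$. For $1\le j\le m$, choose
$i\in\{1,2\}$ maximizing $|\log(\widehat\mu_{j,i}/\widehat\mu_{j-1,i})|$, and
let $\check k_j$ minimize
\[
F_j(k):=\frac{T_i([0,k])-\frac k2(\widehat\mu_{j-1,i}+\widehat\mu_{j,i})}
{\widehat\mu_{j,i}-\widehat\mu_{j-1,i}}
\]
over the integers $k\in[\widehat c_{j-1},\widehat c_j]$. If this is
undefined, take $\check k_j:=\widehat k_j$. Put $\check\tau:=\check k/n$.

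\begin{theorem}\label{refined}
Under the assumptions of Theorem \ref{upper},
$\|\check\tau-\tau^*\|_m=O_P(a_N/n)$. In particular, (\ref{claim}) holds with
$\check\tau$ in place of $\widehat\tau$ whenever
$v_Na_N^{1+2(a'-a)}/n\to0$.
\end{theorem}

\section{Applications}\label{applications}
\subsection{A process with independent Haar coefficients}
Take $\delta_N=1$, $m=1$, $(r_1,r_2,r_3)=(1,2,4)$, $\beta_0^*=\beta_1^*=1$
and $\alpha_0^*\ne\alpha_1^*$. Let $a_N$ be even integers with $\rho_N\to0$,
let $K_1(N)=\{1,\ldots,N-1\}$, and let
$\psi=\mathbf 1_{(0,1/2]}-\mathbf 1_{(1/2,1]}$. The vectors
\[
\psi_{s,p}:=\big(s^{-1/2}\psi(t/s-p)\big)_{1\le t\le N},\qquad
s\in\{a_N,2a_N,4a_N\},\quad 0\le p<[N/s],
\]
are orthonormal. With independent standard Gaussian variables $\zeta_{s,p}$,
define $X_0:=0$ and
\[
(X_t)_{1\le t\le N}:=\sum_s\Big(
s^{\alpha_0^*/2}\sum_{p<[k_1^*/s]}\zeta_{s,p}\psi_{s,p}
+s^{\alpha_1^*/2}\sum_{p\ge[k_1^*/s]}\zeta_{s,p}\psi_{s,p}\Big).
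\]
The coefficients entering $T(I_j)$ are exactly
$e_X(s,sp)=s^{\alpha_j^*/2}\zeta_{s,p}$. So their variances follow an exact
power law, and $T(I_0)$ and $T(I_1)$ are independent. For $I\subset I_j$ and
$s=r_ia_N$,
\[
R_i(I)=s\sum_p(\zeta_{s,p}^2-1)+O(s),
\]
where the sum has $|I|/s+O(1)$ terms. The central limit theorem for
independent variables gives Assumption CLT with
$\Gamma_j=\mathrm{diag}(2r_i)$. Theorems \ref{upper} and \ref{lower}
therefore both apply.

\begin{cor}\label{false}
Theorem 2.1 of \cite{BK} is false.
\end{cor}

Indeed, take $a_N=2$, $\tau_1^*=1/2$, $\alpha_0^*=1$ and $\alpha_1^*=0$.
Since $a_N$ is constant, the central limit theorem holds whenever
$|J_N|\to\infty$, as \cite{BK} requires. That theorem would give
(\ref{claim}) for every $v_N=o(N)$. But $\rho_N=\sqrt{8/N}$, so
(\ref{claim}) already fails for $v_N=\sqrt N$.

\subsection{Piecewise long memory and self-similar processes}
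Propositions 3.1 and 3.3 of \cite{BK} state that the two models below
satisfy Assumption CLT. We have not re-examined those propositions, and the
rates in this subsection are conditional on them.

For long memory parameters $\alpha_j^*=D_j^*\in(0,1)$, take
$a_N=N^{1/5+\kappa}$ with $0<\kappa<2/15$. The errors of $\widehat\tau$ and
$\check\tau$ are then respectively
\[
O_P\big(N^{-(2-\Delta)/5+\kappa(1/2+\Delta)}\big)
\qquad\mbox{and}\qquad O_P\big(N^{-4/5+\kappa}\big).
\]
For fractional Brownian motions whose Hurst parameters have range $A<1/2$,
one has $\Delta=2A$. With $a_N=N^{1/3+\kappa}$ and
$0<\kappa<\frac1{1+4A}-\frac13$, the errors are
\[
O_P\big(N^{-(1-2A)/3+\kappa(1/2+2A)}\big)
\qquad\mbox{and}\qquad O_P\big(N^{-2/3+\kappa}\big).
\]

\section{Proofs}\label{proofs}
The assumptions of Theorem \ref{upper} are in force throughout. Since
$a_N\ge a_{min}$, we have $\sigma_N=O(\rho_N)$, so $n/a_N\to\infty$. The
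length $L:=\min_j|I_j|$ is of order $n$. The letters $c,C$ denote positive
constants, independent of $N$, which may change from line to line. For an
interval $J$ contained in a true zone, put
\[
Z(J):=\sup_{I\subset J}\max_i|R_i(I)|,
\]
where $I$ ranges over subintervals. We begin with the maximal inequality.

\begin{lemma}\label{max}
Let $t_N\le L$ and $t_N/a_N\to\infty$. There is a constant $C$ such that, for
large $N$, every interval $J$ contained in a true zone and with $|J|\ge t_N$
satisfies $\Esp Z(J)\le C\sqrt{a_N|J|}$.
\end{lemma}

\proofof{Lemma \ref{max}} Fix a coordinate $i$ and a zone $I_j$.

\smallskip\noindent
1/ For $I\subset I_j$, the variable $\xi=R_i(I)/\sqrt{a_N|I|}$ is a constant
plus a quadratic form in a centered Gaussian vector. After diagonalization,
$\xi=\Esp\xi+\sum_q\lambda_q(\zeta_q^2-1)$ with independent standard Gaussian
$\zeta_q$. The sum has variance $s^2=2\sum\lambda_q^2$ and fourth moment
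$3s^4+48\sum\lambda_q^4\le15s^4$. Hence
$\|\xi\|_4\le|\Esp\xi|+2s\le3\|\xi\|_2$, and the Paley--Zygmund inequality
gives
\[
\Prob\big(\xi^2\ge\tfrac12\Esp\xi^2\big)
\ge\frac{(\Esp\xi^2)^2}{4\,\Esp\xi^4}\ge\frac1{324}.
\]
A tight sequence of such variables is therefore bounded in $\mathbb L^2$,
and so in $\mathbb L^4$. For each $N$, among the intervals $I\subset I_j$
with $|I|\ge\frac12\sqrt{a_Nt_N}$, choose one that maximizes $\|\xi\|_4$ up
to a factor $2$. The resulting sequence is tight by Assumption CLT. Thus all
these intervals satisfy
\begin{equation}\label{four}
\|R_i(I)\|_4\le C\sqrt{a_N|I|}.
\end{equation}

\noindent
2/ Put $b=\sqrt{a_N|J|}$, which is at most $|J|$ for large $N$. Bisect $J$
repeatedly until the pieces have length in $(b/2,b]$. Let $M_h$ be the
maximum of $|R_i|$ over the $2^h$ pieces of generation $h\ge0$. By
(\ref{four}),
\[
\Esp M_h\le\|M_h\|_4\le 2^{h/4}\cdot C2^{-h/2}b=C2^{-h/4}b.
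\]
An initial segment of $J$ that ends at a point of the last subdivision is a
union of adjacent pieces, at most one from each generation. For such a
segment, $|R_i|\le\sum_hM_h$. Any initial segment $I$ lies between two such
segments $I^-\subset I^+$ whose lengths differ by at most $b$. Since $T_i$ is
increasing, $R_i(I^-)-b\le R_i(I)\le R_i(I^+)+b$. Finally, any subinterval of
$J$ is a difference of two initial segments. So
$\sup_{I\subset J}|R_i(I)|\le2b+2\sum_hM_h$, whose expectation is at most
$Cb$. \hfill$\Box$

\proofof{Theorem \ref{upper}} By Lemma \ref{max},
$Z:=\max_jZ(I_j)=O_P(n\sigma_N)$. In particular
$T_i(I_j)=|I_j|\mu_{j,i}(1+O_P(\sigma_N))$, and (\ref{kill}) gives
\begin{equation}\label{fit}
G_N(\widehat k)\le G_N(k^*)=O_P(\sigma_N^2).
\end{equation}
Define $\theta\in(0,1)$ by $r_2=r_1^\theta r_3^{1-\theta}$, and put
\[
\Phi(x):=x_1^\theta x_3^{1-\theta}-x_2\qquad\mbox{for }x\in[0,\infty)^\ell.
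\]
This function is homogeneous of degree one and vanishes at each vector
$u_j:=(r_i^{\alpha_j^*})_i$. By H\"older's inequality,
$\Phi(x+y)\ge\Phi(x)+\Phi(y)$. For positive vectors the inequality is strict
unless $x_3/x_1=y_3/y_1$. So Assumption C gives $\Phi(u_{j-1}+u_j)>0$ for
$1\le j\le m$.

Let
\[
d:=\max_{1\le j\le m}\ \min_{0\le q\le m+1}|k_j^*-\widehat k_q|,
\qquad d':=\min(d,L),
\]
and let $j_0$ attain the maximum. Some estimated zone
$I=[\widehat k_q,\widehat k_{q+1}]$ contains $[k_{j_0}^*-d,k_{j_0}^*+d]$. We
bound $\Phi(T(I))$ from both sides.

\smallskip\noindent
1/ The vector $\nu=(\theta,-1,1-\theta,0,\ldots,0)$ satisfies $\Pi\nu=\nu$.
So $\langle\nu,\log T(I)\rangle=O_P(\sigma_N)$ by (\ref{fit}). Since
$T_2(I)\le T_2([0,n])\le Ca_N^{\alpha_+}(n+Z)$, we get
\begin{equation}\label{above}
\Phi(T(I))=T_2(I)\big(e^{\langle\nu,\log T(I)\rangle}-1\big)
=O_P\big(a_N^{\alpha_+}n\sigma_N\big).
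\end{equation}

\noindent
2/ Put $V:=\sum_j(|I\cap I_j|-Z)_+\,\mu_j$. Adding the energies of the
intervals $I\cap I_j$ gives, coordinatewise,
\[
V\le T(I)\le V+2Z\sum_j\mu_j.
\]
Hence $\Phi(T(I))\ge\Phi(V)-Ca_N^{\alpha_+}Z$. Now
$\mu_j=\beta_j^*a_N^{\alpha_j^*}u_j$ with
$\beta_j^*a_N^{\alpha_j^*}\ge ca_N^{\alpha_-}$, and $|I\cap I_j|\ge d'$ for
$j=j_0-1$ and $j=j_0$. So $V$ is the sum of
$ca_N^{\alpha_-}(d'-Z)_+(u_{j_0-1}+u_{j_0})$ and of nonnegative multiples of
the $u_j$. By superadditivity,
\begin{equation}\label{below}
\Phi(T(I))\ge ca_N^{\alpha_-}(d'-Z)-Ca_N^{\alpha_+}Z.
\end{equation}

Together, (\ref{above}) and (\ref{below}) give
$d'=O_P(a_N^\Delta n\sigma_N)=O_P(n\rho_N)$. Since $\rho_N\to0$, we have
$d=d'<L/2$ with probability tending to one. The $m$ intervals
$[k_j^*-d,k_j^*+d]$ are then disjoint and avoid $0$ and $n$, and each contains
one of $\widehat k_1<\cdots<\widehat k_m$. The $j$th interval must contain
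$\widehat k_j$, so $\|\widehat k-k^*\|_m\le d$. This concludes the proof,
because $|k_j^*/n-\tau_j^*|\le1/n=o(\rho_N)$. \hfill$\Box$

\proofof{Theorem \ref{lower}} Suppose that $\alpha_0^*>\alpha_1^*$; in the
other case, exchange left and right in what follows. Write $\tau=\tau_1^*$
and
\[
b:=n\sigma_N,\qquad w:=n\rho_N=a_N^\Delta b,\qquad
\xi_j:=R(I_j)/b,\qquad x_0:=M+3.
\]
By Assumption CLT and independence, $(\xi_0,\xi_1)$ converges in distribution
to a nondegenerate Gaussian vector of $\Real^{2\ell}$. Also
$\mu_{1,i}/\mu_{0,i}=a_N^{-\Delta}g_i$, where
$g_i:=(\beta_1^*/\beta_0^*)r_i^{-\Delta}$. Since $g_i$ is a strictly convex
function of $\log r_i$ and $\ell\ge3$, the constant $\gamma:=\|\Pi g\|$ is
positive.

\smallskip\noindent
1/ We have $w/a_N\to\infty$ and $w=o(n)$. By Lemma \ref{max}, the two
intervals $J$ of length $x_0w$ with an endpoint at $k_1^*$ satisfy
$Z(J)=O_P(\sqrt{a_Nw})=o_P(b)$. For $k=k_1^*+xw$, additivity therefore gives,
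uniformly in $|x|\le x_0$,
\begin{align*}
T_i([0,k])/\mu_{0,i}&=\min(k,k_1^*)+b\big(\xi_{0,i}+x_+g_i+o_P(1)\big),\\
T_i([k,n])/\mu_{1,i}&=n-k+b\big(\xi_{1,i}+o_P(1)\big)\qquad\mbox{if }x\ge0.
\end{align*}
Taking logarithms and using (\ref{kill}), we obtain with the same uniformity
\begin{align}
\frac{\tau}{\sigma_N}\,\Pi\log T([0,k])&=\Pi\xi_0+x_+\Pi g+o_P(1),
\label{left}\\
\frac{\tau}{\sigma_N}\,\Pi\log T([k,n])&=\frac{\tau}{1-\tau}\,\Pi\xi_1+o_P(1)
\qquad\mbox{if }x\ge0.\label{right}
\end{align}

\noindent
2/ Consider the event
\[
E_N:=\Big\{\|\Pi\xi_0+x_0\Pi g\|<\gamma,\quad
\frac{\tau}{1-\tau}\|\Pi\xi_1\|<\gamma\Big\}.
\]
It says that $(\xi_0,\xi_1)$ lies in a fixed nonempty open set, so
$\liminf\Prob(E_N)>0$. On $E_N$, every $|x|\le M$ satisfies
$\|\Pi\xi_0+x_+\Pi g\|\ge(x_0-M)\gamma-\gamma=2\gamma$. Thus (\ref{left})
gives
\[
(\tau/\sigma_N)^2\inf_{|k-k_1^*|\le Mw}G_N(k)\ge4\gamma^2-o_P(1).
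\]
The integer $k'=k_1^*+[x_0w]$ belongs to $K_1(N)$ for large $N$, and
$[x_0w]/w\to x_0$. On $E_N$, (\ref{left}) and (\ref{right}) give
\[
(\tau/\sigma_N)^2\,G_N(k')\le2\gamma^2+o_P(1).
\]
Hence $\Prob(|\widehat k_1-k_1^*|>Mw)\ge\Prob(E_N)-o(1)$. Since $M$ is
arbitrary and $|k_1^*-n\tau|\le1=o(w)$, the first assertion follows.

If $v_N\rho_N\ge\eta>0$ along a subsequence, the case $M=1$ contradicts
(\ref{claim}). The converse follows from Theorem \ref{upper}. \hfill$\Box$

\medskip\noindent{\bf Remark:} In \cite{BK} the regression parameters are
first confined to unspecified sets and then computed by ordinary least
squares, as they are here. Keeping such constraints affects neither Theorem
\ref{upper} nor Corollary \ref{false}, provided the true values are interior
points. The proof of the former uses only $G_N(\widehat k)=O_P(\sigma_N^2)$,
which still holds. For the latter, $a_N$ is constant, so the least squares
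coefficients at $k'$ converge to the true values. The constrained contrast
is everywhere at least $G_N$, and it equals $G_N$ at $k'$ with probability
tending to one.

\proofof{Theorem \ref{refined}} By Theorem \ref{upper}, with probability
tending to one each $\widehat J_j$ is contained in $I_j$ and has length at
least $L/4$. Then $|\widehat\mu_{j,i}/\mu_{j,i}-1|\le4Z(I_j)/L=o_P(1)$ for all
$j$ and $i$.

Fix $1\le j\le m$. The values of $\log(\mu_{j,i}/\mu_{j-1,i})$ at $i=1$ and
$i=2$ differ by the nonzero constant
$(\alpha_j^*-\alpha_{j-1}^*)\log(r_2/r_1)$. So, with probability tending to
one, the selected index satisfies
$|\log(\widehat\mu_{j,i}/\widehat\mu_{j-1,i})|\ge c$, and consequently
\[
\max(\mu_{j-1,i},\mu_{j,i})\le C\,|\widehat\mu_{j,i}-\widehat\mu_{j-1,i}|.
\]
With probability tending to one we also have
$k_j^*\in[\widehat c_{j-1},\widehat c_j]\subset I_{j-1}\cup I_j$. We work on
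these events.

Let $k\in I_{j'}$ with $j'\in\{j-1,j\}$, and let $I$ be the interval with
endpoints $k$ and $k_j^*$. By additivity,
\begin{align}
F_j(k)-F_j(k_j^*)
&=\frac{|I|}2\pm\frac{T_i(I)-|I|\,\widehat\mu_{j',i}}
{\widehat\mu_{j,i}-\widehat\mu_{j-1,i}}\nonumber\\
&\ge|I|\Big(\frac12-o_P(1)-C\,\frac{Z(I)}{|I|}\Big),\label{drift}
\end{align}
where the $o_P(1)$ does not depend on $k$.

Let $t_N\le L$ with $t_N/a_N\to\infty$. For $q\ge0$, let $J_q$ be the part of
$I_{j'}$ within distance $2^{q+1}t_N$ of $k_j^*$. If
$2^qt_N\le|I|<2^{q+1}t_N$, then $I\subset J_q$. So Lemma \ref{max} gives
\[
\Esp\sup_{k\in I_{j'},\ |k-k_j^*|\ge t_N}\frac{Z(I)}{|I|}
\le\sum_{q\ge0}\frac{\Esp Z(J_q)}{2^qt_N}
\le C\sqrt{\frac{a_N}{t_N}}\longrightarrow0.
\]
By (\ref{drift}), with probability tending to one, $F_j(k)>F_j(k_j^*)$ for
all $k\in I_{j-1}\cup I_j$ with $|k-k_j^*|\ge t_N$. Hence
$\Prob(|\check k_j-k_j^*|\ge t_N)\to0$. Since $t_N/a_N$ may tend to infinity
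arbitrarily slowly, $\check k_j-k_j^*=O_P(a_N)$. The last assertion follows
from $a_N\le Ca_N^{1+2(a'-a)}$. \hfill$\Box$

\end{document}
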